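\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BW}{\mathcal{N}_0^d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Convergence Proof for Anderson Mixing\\ in Bures-Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-point iterations for Gaussian measures can be accelerated by Riemannian Anderson mixing. Aksenov, Eigel and Oster showed that, near a nondegenerate fixed point, each step reduces the residual by the relaxed Picard factor times the gain of the least-squares problem, up to quadratic terms. Their proof follows Li and Bao and rests on curvature bounds and on comparisons of parallel transports between auxiliary points. We give a short, self-contained proof by linearizing once, at the fixed point. It needs neither curvature estimates nor auxiliary points. It also removes a restriction on the relaxation parameter that is implicit in the earlier radius of convergence.
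\end{abstract}

\section{Introduction}

Wasserstein barycenters \cite{alvarez} and equilibria of Wasserstein gradient flows \cite{ags} are fixed points of operators on probability measures. For centered Gaussians, such operators act on the Bures-Wasserstein manifold of covariance matrices. Picard iteration is slow when the operator is only weakly contractive. Anderson mixing \cite{anderson} addresses this by combining several past residuals in each step.

In $\mathbb{R}^n$, Toth and Kelley \cite{tk} proved local convergence of Anderson mixing with bounded coefficients. Evans, Pollock, Rebholz and Xiao \cite{evans} identified the gain of the least-squares problem as the factor by which a step improves on Picard iteration. Li and Bao \cite{lb} introduced Riemannian Anderson mixing (RAM) and extended this estimate to manifolds of bounded sectional curvature. Aksenov, Eigel and Oster \cite{aeo} adapted their analysis to the Bures-Wasserstein manifold, where the method is called BWRAM. The proofs in \cite{lb,aeo} are the only ones of the Riemannian estimate that we know. More recently, Lu, Werner and Bai \cite{lwb} motivated the mixing coefficients of a Grassmannian variant by an expansion at the current iterate. RAM has also been taken up on neural Wasserstein manifolds \cite{agh}. We have seen only an excerpt of that paper and do not compare with it.

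\textbf{Contributions:}
We give a simpler proof of the main result of \cite{aeo}, which is Theorem~3 there.

\begin{theorem}[Local convergence of BWRAM, informal version]
Let $G(\Sigma)=\Exp_\Sigma(-F(\Sigma))$ be a $\kappa$-contraction near a nondegenerate fixed point $\Sigma_*$, and let $F$ have a Lipschitz Jacobian. Run BWRAM with memory $m$, bounded mixing coefficients and relaxation parameters $0<\beta\le\beta_k\le1$. If the initial point is close to $\Sigma_*$, then the iterates $\Sigma_k$ stay close and converge to $\Sigma_*$. The residuals $r_k=-F(\Sigma_k)$ satisfy
\[
\|r_{k+1}\|\le\theta_k(1-\beta_k+\kappa\beta_k)\|r_k\|+\sum_{i=0}^{\min\{m,k\}}\cO(\|r_{k-i}\|^2),
\]
where $\theta_k\le1$ is the gain of the $k$-th least-squares problem.
\end{theorem}

The precise result is Theorem~\ref{thm:main}, and Corollary~\ref{cor:aeo} recovers the formulation of \cite{aeo} with its formula for the radius. The proof rests on one observation. Within distance $\delta$ of $\Sigma_*$, every vector that the algorithm handles has size $\cO(\delta)$, while transports and norms differ from those at $\Sigma_*$ by a relative error $\cO(\delta)$. The geometry therefore contributes only $\cO(\delta^2)$, an error that the estimate already allows.

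Linearizing Anderson mixing at the fixed point is the Euclidean strategy of \cite{tk}, used again in \cite{lz,qld}. Studying a manifold iteration in a chart around its limit is also standard \cite[Chapter~6]{ams}. Our contribution is to show that these two ideas suffice for RAM, with its transported history and varying norm. No result from the convergence theory of Anderson mixing is assumed.

\textbf{Limitations:}
As in \cite{lb,aeo}, the result is local and boundedness of the mixing coefficients is a hypothesis. The constant of the quadratic term, which also enters the radius, is shown to exist but is not evaluated, here or there. We make no numerical comparison of these constants.

\textbf{Outline:}
Section~\ref{sec:am} presents the algorithm and Section~\ref{sec:bw} the geometry. Section~\ref{sec:conv} states the theorem and relates it to \cite{lb,aeo}. Complete proofs are in Appendix~\ref{app}.

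\section{Anderson mixing in linear spaces and on manifolds}\label{sec:am}

To find a zero of $F:\mathbb{R}^n\to\mathbb{R}^n$, Anderson mixing stores the latest steps $x_{j+1}-x_j$ as the columns of a matrix $X_k$. The corresponding differences of the residuals $r_j=-F(x_j)$ form a matrix $R_k$. The method chooses $\Gamma_k$ to minimize the norm of $\bar r_k=r_k-R_k\Gamma_k$ and takes the step $s_k=-X_k\Gamma_k+\beta_k\bar r_k$. If $F$ is affine with linear part $A$, then $R_k=-AX_k$, which gives the classical identity (see, e.g., \cite{tk})
\begin{equation}\label{eq:affine}
r_{k+1}=r_k-As_k=r_k+AX_k\Gamma_k-\beta_kA\bar r_k=(\Id-\beta_kA)\bar r_k .
\end{equation}
We will show that \eqref{eq:affine} holds for BWRAM up to a quadratic error.

On a manifold, $F$ is a vector field, and two further objects are needed \cite{ams,lb}. A \emph{retraction} is a $C^2$ map $(\Sigma,V)\mapsto\cR_\Sigma(V)$, defined near the zero section of the tangent bundle, such that $\cR_\Sigma$ and $\Exp_\Sigma$ have the same value and derivative at $V=0$. The choice in \cite{aeo} is $\cR=\Exp$. A \emph{vector transport} is a family of linear maps $\cT_\Sigma^{\Sigma'}$ from the tangent space at $\Sigma$ to that at $\Sigma'$, with $\cT_\Sigma^\Sigma=\Id$.

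Algorithm~\ref{alg} is \cite[Algorithm~2]{aeo} with the recursion for the history written out. At $k=0$ the history is empty, so $s_0=\bar r_0=r_0$. If the iteration stops, our statements concern the iterates computed until then.

\begin{algorithm}[ht]
\caption{RAM \cite{lb,aeo}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Sigma_0$, memory $m\ge1$, relaxation parameters $\beta_k>0$ with $\beta_0=1$.
\FOR{$k=0,1,\dots$, as long as $F(\Sigma_k)\ne0$,}
\STATE $r_k=-F(\Sigma_k)$ and $m_k=\min\{m,k\}$.
\STATE With $\cT_j=\cT_{\Sigma_j}^{\Sigma_{j+1}}$, let $X_k$ and $R_k$ have the respective columns
\[
\Delta x_j^{(k)}=\cT_{k-1}\cdots\cT_j\,s_j,\qquad
\Delta r_j^{(k)}=\cT_{k-1}\cdots\cT_{j+1}(r_{j+1}-\cT_jr_j),\qquad k-m_k\le j<k.
\]
\STATE Choose $\Gamma_k\in\arg\min_{\Gamma\in\mathbb{R}^{m_k}}\|r_k-R_k\Gamma\|_{\Sigma_k}$ and set $\bar r_k=r_k-R_k\Gamma_k$.
\STATE $s_k=-X_k\Gamma_k+\beta_k\bar r_k$ and $\Sigma_{k+1}=\cR_{\Sigma_k}(s_k)$.
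\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Gaussians with the Bures-Wasserstein metric}\label{sec:bw}

\subsection{Geometric background}

We identify the set $\BW$ of centered nondegenerate Gaussians on $\mathbb{R}^d$ with the positive definite matrices. Every tangent space is identified with the space $\Sym(d)$ of symmetric matrices, where $V$ stands for the velocity $V\Sigma+\Sigma V$ at $\Sigma$. It is known \cite{takatsu,mmp} that the smooth Riemannian metric $\|V\|_\Sigma^2=\Tr(V\Sigma V)$ induces the Wasserstein distance
\begin{equation}\label{eq:w2}
W_2^2(\Sigma,\Sigma')=\Tr\Sigma+\Tr\Sigma'-2\Tr\big[(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big]
\end{equation}
and has the exponential map
\[
\Exp_\Sigma(V)=(\Id+V)\Sigma(\Id+V),\qquad\text{defined for }\Id+V\succ0.
\]
On this domain, $\Sigma'=\Exp_\Sigma(V)$ is equivalent to $(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}=\Sigma^{1/2}(\Id+V)\Sigma^{1/2}$. Hence $\Exp_\Sigma$ is a diffeomorphism onto $\BW$, and substitution in \eqref{eq:w2} gives
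\begin{equation}\label{eq:radial}
W_2(\Sigma,\Exp_\Sigma(V))=\|V\|_\Sigma .
\end{equation}
We write $\cP_\Sigma^{\Sigma'}$ for parallel transport along the geodesic from $\Sigma$ to $\Sigma'$. It is a smooth vector transport, because it solves a linear differential equation whose coefficients depend smoothly on the endpoints.

\subsection{Expansions around a nondegenerate distribution}

Fix $\Sigma_*\in\BW$ with smallest eigenvalue $\lambda_d^*$. For $0<r<\frac12\sqrt{\lambda_d^*}$, let $B_r=\{\Sigma\in\BW:W_2(\Sigma,\Sigma_*)\le r\}$. We work with a single norm and a single chart,
\[
|V|:=\|V\|_{\Sigma_*},\qquad e(\Sigma):=\Exp_{\Sigma_*}^{-1}(\Sigma),
\]
and abbreviate $e=e(\Sigma)$, $e'=e(\Sigma')$. The induced operator norm is also written $|\cdot|$. By \eqref{eq:radial}, $|e|=W_2(\Sigma,\Sigma_*)$. Since $|V|\ge\sqrt{\lambda_d^*}\,\|V\|_F$, every $V$ with $|V|\le r$ satisfies $\Id+V\succ0$. The chart therefore maps $B_r$ onto the compact convex set $\{|e|\le r\}$.

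\begin{lemma}\label{lem:geom}
Let $\cT$ be a $C^1$ vector transport and $\cR$ a retraction. Uniformly for $\Sigma,\Sigma'\in B_r$ and $U\in\Sym(d)$,
\begin{gather}
\|U\|_\Sigma=|U|+\cO(|e|\,|U|),\label{eq:norm}\\
\cT_\Sigma^{\Sigma'}=\Id+\cO(|e|+|e'|).\label{eq:transport}
\end{gather}
Moreover, there is $\eta>0$ such that, for $|e|,|V|\le\eta$, the point $\Sigma'=\cR_\Sigma(V)$ is defined, lies in $B_r$, and satisfies
\begin{gather}
e'=e+V+\cO(|e|^2+|V|^2),\label{eq:retr}\\
|V|\le3|e|+2|e'|.\label{eq:step}
\end{gather}
\end{lemma}

Each expansion is an instance of Taylor's formula; see Appendix~\ref{app:geom}.

\section{Convergence of Riemannian Anderson mixing for Gaussians}\label{sec:conv}

\subsection{Main result}

Let $F$ be a $C^1$ vector field, let $H(\Sigma)V=\nabla_VF(\Sigma)$ be its covariant derivative, and put $G(\Sigma)=\Exp_\Sigma(-F(\Sigma))$. Our hypotheses are Assumptions~4.1--4.3 of \cite{aeo}, except that we omit their norm bound on $\cT$, which follows from compactness.

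\begin{assumption}\label{as:F}
We have $G(\Sigma_*)=\Sigma_*$. There are constants $0<L_1<L_2$, $L_H>0$ and $0\le\kappa<1$ such that, for $\Sigma_1,\Sigma_2\in B_r$,
\begin{gather}
L_1W_2(\Sigma_1,\Sigma_2)\le\|F(\Sigma_1)-\cP_{\Sigma_2}^{\Sigma_1}F(\Sigma_2)\|_{\Sigma_1}\le L_2W_2(\Sigma_1,\Sigma_2),\label{eq:bilip}\\
\|\cP_{\Sigma_2}^{\Sigma_1}H(\Sigma_2)\cP_{\Sigma_1}^{\Sigma_2}-H(\Sigma_1)\|_{\Sigma_1}\le L_HW_2(\Sigma_1,\Sigma_2),\label{eq:hlip}\\
W_2(G(\Sigma_1),G(\Sigma_2))\le\kappa W_2(\Sigma_1,\Sigma_2).\label{eq:contr}
\end{gather}
\end{assumption}

\begin{assumption}\label{as:T}
The vector transport $\cT$ is of class $C^1$ on $B_r\times B_r$.
\end{assumption}

\begin{assumption}\label{as:G}
The computed coefficients satisfy $\|\Gamma_k\|_\infty\le M_\Gamma$, with $M_\Gamma$ independent of $k$.
\end{assumption}

By \eqref{eq:radial}, $G(\Sigma_*)=\Sigma_*$ means $F(\Sigma_*)=0$. Taking $\Sigma_2=\Sigma_*$ in \eqref{eq:bilip} thus gives
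\begin{equation}\label{eq:resdist}
L_1|e|\le\|F(\Sigma)\|_\Sigma\le L_2|e|\qquad(\Sigma\in B_r).
\end{equation}
We write $\|r_k\|$ and $\|\bar r_k\|$ for the norms at $\Sigma_k$, and set
\[
\theta_k=\frac{\|\bar r_k\|}{\|r_k\|},\qquad
q_k=|1-\beta_k|+\kappa\beta_k,\qquad
\delta_k=\max_{0\le i\le m_k}\|r_{k-i}\| .
\]
Here $\theta_k\le1$, since $\Gamma=0$ is admissible in the least-squares problem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:F}--\ref{as:G} there is a constant $C>0$, depending only on $\Sigma_*$, $r$, $F$, $\cT$, $\cR$, $m$ and the constants in the assumptions, with the following property. If
\begin{equation}\label{eq:sigma}
\sigma:=\sup_kq_k+CL_2W_2(\Sigma_0,\Sigma_*)<1,
\end{equation}
then the iterates of Algorithm~\ref{alg} are well defined and lie in $B_r$. For all $k\ge0$ they satisfy
\begin{gather}
\|r_{k+1}\|\le\theta_kq_k\|r_k\|+C\delta_k^2,\label{eq:main}\\
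L_1W_2(\Sigma_k,\Sigma_*)\le\|r_k\|\le\sigma^{\lceil k/(m+1)\rceil}\|r_0\|.\label{eq:decay}
\end{gather}
\end{theorem}

\begin{corollary}[{\cite[Theorem~3]{aeo}}]\label{cor:aeo}
Let Assumptions~\ref{as:F}--\ref{as:G} hold and let $0<\beta\le\beta_k\le1$ for all $k$. For any $M\ge C$ and any $M_1\ge0$, put
\begin{equation}\label{eq:rhat}
\hat r=\min\left\{\frac{r}{L_2(mM_1+\beta+1)},\ \frac{L_1-L_2+(1-\kappa)\beta L_2}{MmL_2^2}\right\}.
\end{equation}
If $W_2(\Sigma_0,\Sigma_*)\le\hat r/(1+L_2)$, then for all $k$ we have $W_2(\Sigma_k,\Sigma_*)\le W_2(\Sigma_0,\Sigma_*)\le\hat r$ and
\[
\|r_{k+1}\|\le\theta_k(1-\beta_k+\kappa\beta_k)\|r_k\|+M\sum_{i=0}^{m_k}\|r_{k-i}\|^2 .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\begin{remark}[Notation in \cite{aeo}]\label{rem:reading}
The letter $M$ has two roles in \cite{aeo}. It bounds the transport in Assumption~4.2. It is also the coefficient of the quadratic remainder in the final induction of Appendix~A.4, which produces \eqref{eq:rhat}. This coefficient is called $\widehat M$ in \cite{lb}, and it involves constants $c_0,M_2,M_3$ that are only asserted to exist. Every sufficiently large $M$ fills both roles, and Corollary~\ref{cor:aeo} is then the theorem of \cite{aeo}. A number that merely bounds the transport does not suffice, as the example in Appendix~\ref{app:ex} shows.

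The bounds $\beta\le\beta_k\le1$ are used tacitly in the proof in \cite{aeo} and appear explicitly in \cite{lb}. Finally, the remainder in \cite[Theorem~3]{aeo} is printed with $r_i$ where its proof has $r_{k-i}$. That version also follows from \eqref{eq:main}, because $\delta_k\le\|r_0\|$ by \eqref{eq:decay}.
\end{remark}

\subsection{Comparison with the earlier analysis}

The proof in \cite{lb} writes $\|r_{k+1}\|$ as a distance and splits it by triangle inequalities at several extrapolated points. It then compares the values of $F$ along two further sequences of auxiliary points. This requires estimates for the distortion of distances by $\Exp$, for holonomy and for compositions of exponentials (Lemmas~3--5 there). It also requires three propositions on the transported history (Propositions~1--3 there). The proof in \cite{aeo} has the same structure. It bounds the sectional curvature on $B_r$ and takes Lemma~5 and Propositions~2 and~3 from \cite{lb}. In our proof, the first-order expansions of Lemmas~\ref{lem:geom} and~\ref{lem:F} and the computation \eqref{eq:affine} replace all of these steps.

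The shorter argument also proves more. The radius \eqref{eq:rhat} is positive only if $(1-\kappa)\beta>1-L_1/L_2$. For $L_1=1-\kappa$, $L_2=1+\kappa$ and $\beta=1$, this means $\kappa<\sqrt2-1$. Condition \eqref{eq:sigma} allows the radius $(1-\kappa)\beta/(CL_2)$ for every $\kappa<1$ and all $0<\beta\le\beta_k\le1$. It also permits over-relaxation, as long as $\inf_k\beta_k>0$ and $\sup_k\beta_k<2/(1+\kappa)$. Minimality of $\Gamma_k$ is used only through $\theta_k\le1$. The theorem therefore covers the box-constrained least-squares problem implemented in \cite{aeo}, for which Assumption~\ref{as:G} holds by construction.

\section{Conclusion and outlook}

Near its fixed point, BWRAM obeys the residual identity of affine Anderson mixing up to a quadratic error, and the convergence theorem follows from this identity by induction. The Gaussian structure supplies only normal coordinates and a smooth identification of the tangent spaces. Both are available locally on any finite-dimensional Riemannian manifold, so the argument applies there too. For general measures in Wasserstein space no such chart is available, and an extension along these lines would need a substitute for Lemma~\ref{lem:geom}.

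\appendix
\section{Proofs}\label{app}

All constants below, including those implied by $\cO$, depend only on the data listed in Theorem~\ref{thm:main}. In particular, they do not depend on $k$, on $\Sigma_0$ or on the relaxation parameters.

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

\begin{proof}
Since $\Sigma-\Sigma_*=\cO(|e|)$, we have
\[
\|U\|_\Sigma^2-|U|^2=\Tr\big(U(\Sigma-\Sigma_*)U\big)=\cO(|e|\,|U|^2).
\]
For $U\neq0$, division by $\|U\|_\Sigma+|U|\ge|U|$ gives \eqref{eq:norm}. The operator $\cT_\Sigma^{\Sigma'}$ is a $C^1$ function of $(e,e')$ on a compact convex set and equals $\Id$ at the origin. This gives \eqref{eq:transport}.

Let $\Phi$ be the retraction written in the chart, so that $e'=\Phi(e,V)$. It is $C^2$ near the origin and $\Phi(e,0)=e$. Also $D_V\Phi(0,0)=\Id$, because $\cR_{\Sigma_*}$ agrees with $\Exp_{\Sigma_*}$ to first order. Taylor's formula gives \eqref{eq:retr}. Choose $\eta\le r/3$ so small that, for $|e|,|V|\le\eta$, the map $\Phi$ is defined and
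\[
|e'-e-V|\le\tfrac12(|e|+|V|).
\]
Then $|e'|\le3\eta\le r$. Moreover $|V|\le|e'|+\frac32|e|+\frac12|V|$, which is \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:aeo}}\label{app:main}

We first linearize the vector field. Put $A=H(\Sigma_*)$.

\begin{lemma}\label{lem:F}
On $B_r$ we have $F(\Sigma)=Ae+\cO(|e|^2)$. Moreover, $|\Id-A|\le\kappa$.
\end{lemma}

\begin{proof}
Let $\gamma(t)=\Exp_{\Sigma_*}(te)$ and $\cP_t=\cP_{\Sigma_*}^{\gamma(t)}$ for $t\in[0,1]$. The geodesic $\gamma$ stays in $B_r$ and has velocity $\cP_te$. We integrate the derivative of $\cP_t^{-1}F(\gamma(t))$, using $F(\Sigma_*)=0$ and \eqref{eq:hlip}:
\[
\cP_1^{-1}F(\Sigma)=\int_0^1\cP_t^{-1}H(\gamma(t))\cP_te\,\mathrm{d}t=Ae+\cO(|e|^2).
\]
By \eqref{eq:transport} for the transport $\cP$, we have $\cP_1=\Id+\cO(|e|)$. This proves the first claim.

Now apply \eqref{eq:retr} to the retraction $\Exp$ with $V=-F(\Sigma)$. For small $e$ this gives
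\[
e(G(\Sigma))=(\Id-A)e+\cO(|e|^2).
\]
By \eqref{eq:contr}, the left-hand side has norm $W_2(G(\Sigma),G(\Sigma_*))\le\kappa|e|$. Replace $e$ by $te$, divide by $t$ and let $t\downarrow0$ to obtain $|(\Id-A)e|\le\kappa|e|$.
\end{proof}

The next lemma is the perturbed form of \eqref{eq:affine}.

\begin{lemma}\label{lem:step}
There are $\delta_*,C_0>0$ such that the following holds for every $k\ge0$. Suppose that $\Sigma_0,\dots,\Sigma_k\in B_r$, that $|s_j|\le\eta$ for $j<k$, that $\beta_k\le2$, and that $\delta_k\le\delta_*$. Then $|s_k|\le\eta$, the point $\Sigma_{k+1}$ is defined and lies in $B_r$, and
\[
\|r_{k+1}\|\le q_k\|\bar r_k\|+C_0\delta_k^2 .
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta_k$ and $e_j=e(\Sigma_j)$, and assume $\delta\le L_1\eta$. For $k-m_k\le j\le k$, inequality \eqref{eq:resdist} gives $|e_j|\le\delta/L_1\le\eta$. Lemma~\ref{lem:F} then gives $r_j=-Ae_j+\cO(\delta^2)=\cO(\delta)$.

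\emph{The history.} Let $k-m_k\le j<k$. By \eqref{eq:step}, $s_j=\cO(\delta)$. Hence $e_{j+1}=e_j+s_j+\cO(\delta^2)$ by \eqref{eq:retr}, and so
\begin{equation}\label{eq:secant}
r_{j+1}-r_j=-As_j+\cO(\delta^2).
\end{equation}
By \eqref{eq:transport}, each of these $\cT_j$ equals $\Id+\cO(\delta)$, and so does a product of at most $m$ of them. They act on vectors of size $\cO(\delta)$, so
\[
\Delta x_j^{(k)}=s_j+\cO(\delta^2),\qquad
\Delta r_j^{(k)}=r_{j+1}-r_j+\cO(\delta^2)=-A\,\Delta x_j^{(k)}+\cO(\delta^2).
\]
There are at most $m$ columns and $\|\Gamma_k\|_\infty\le M_\Gamma$. Therefore
\begin{equation}\label{eq:mixed}
X_k\Gamma_k=\cO(\delta),\qquad \bar r_k=r_k+AX_k\Gamma_k+\cO(\delta^2).
\end{equation}
For $k=0$ the history is empty and \eqref{eq:mixed} is trivial.

\emph{The new step.} By \eqref{eq:mixed}, both $\bar r_k$ and $s_k=-X_k\Gamma_k+\beta_k\bar r_k$ are $\cO(\delta)$. Fix $\delta_*\le L_1\eta$ so small that $\delta\le\delta_*$ forces $|s_k|\le\eta$. By Lemma~\ref{lem:geom}, the point $\Sigma_{k+1}$ is then defined and lies in $B_r$, and $e_{k+1}=e_k+s_k+\cO(\delta^2)=\cO(\delta)$. By Lemma~\ref{lem:F}, relation \eqref{eq:secant} thus holds for $j=k$ as well. Together with \eqref{eq:mixed}, it yields
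\[
r_{k+1}=r_k+AX_k\Gamma_k-\beta_kA\bar r_k+\cO(\delta^2)=(\Id-\beta_kA)\bar r_k+\cO(\delta^2).
\]
The operator $\Id-\beta_kA=(1-\beta_k)\Id+\beta_k(\Id-A)$ has norm at most $q_k$ by Lemma~\ref{lem:F}. Since $e_k$, $e_{k+1}$, $\bar r_k$ and $r_{k+1}$ are all $\cO(\delta)$, two applications of \eqref{eq:norm} give
\[
\|r_{k+1}\|=|r_{k+1}|+\cO(\delta^2)\le q_k|\bar r_k|+\cO(\delta^2)=q_k\|\bar r_k\|+\cO(\delta^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $C=\max\{C_0,\,1/\delta_*,\,1/(L_2r)\}$. We may assume $\Sigma_0\neq\Sigma_*$, so that $\sigma>0$. Condition \eqref{eq:sigma} implies $\beta_k<2$ for all $k$ and $W_2(\Sigma_0,\Sigma_*)<1/(CL_2)\le r$. By \eqref{eq:resdist}, it also implies $\|r_0\|<1/C\le\delta_*$ and $q_k+C\|r_0\|\le\sigma$.

We show by induction on $k$ that
\[
\Sigma_j\in B_r\ \text{ and }\ \|r_j\|\le\sigma^{\lceil j/(m+1)\rceil}\|r_0\|\quad(j\le k),\qquad |s_j|\le\eta\quad(j<k).
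\]
This holds for $k=0$. If it holds for $k$, then $\delta_k\le\sigma^{\lceil(k-m)/(m+1)\rceil}\|r_0\|\le\|r_0\|\le\delta_*$. Lemma~\ref{lem:step} gives $|s_k|\le\eta$, $\Sigma_{k+1}\in B_r$ and \eqref{eq:main}. Since $\theta_k\le1$,
\[
\|r_{k+1}\|\le(q_k+C\|r_0\|)\,\delta_k\le\sigma\delta_k\le\sigma^{\lceil(k+1)/(m+1)\rceil}\|r_0\| .
\]
This closes the induction. The first inequality in \eqref{eq:decay} is \eqref{eq:resdist}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aeo}]
The hypothesis implies $0\le W_2(\Sigma_0,\Sigma_*)\le\hat r$. We have $q_k=1-\beta_k+\kappa\beta_k\le1-(1-\kappa)\beta$ and $C\le Mm$. The second entry in \eqref{eq:rhat} therefore gives
\[
\sigma\le1-(1-\kappa)\beta+\frac{L_1-L_2+(1-\kappa)\beta L_2}{L_2}=\frac{L_1}{L_2}<1 .
\]
So Theorem~\ref{thm:main} applies, and \eqref{eq:main} implies the residual estimate. For $k\ge1$, \eqref{eq:decay} and \eqref{eq:resdist} give
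\[
W_2(\Sigma_k,\Sigma_*)\le\frac{\sigma L_2}{L_1}W_2(\Sigma_0,\Sigma_*)\le W_2(\Sigma_0,\Sigma_*).\qedhere
\]
\end{proof}

\subsection{The example for Remark~\ref{rem:reading}}\label{app:ex}

This example is not used in the proofs. It shows that $M$ in \eqref{eq:rhat} cannot be an arbitrary bound for the transport.

For $d=1$, the coordinate $x=\sqrt\Sigma$ identifies $\BW$ with the Euclidean half-line. In this coordinate take $F(x)=(x-1)/2$, $\cR=\Exp$, $m=1$ and $\beta_k=1$. Assumption~\ref{as:F} holds with $x_*=1$, $\kappa=L_2=\frac12$ and $L_1=r=\frac25$. Let $\tau:\mathbb{R}\to(0,1]$ be smooth, with $\tau=1$ on $[0,\infty)$ and $\tau(-\frac12)=\frac37$. For every $\varepsilon>0$, the formula $\cT_x^yv=\tau((y-x)/\varepsilon)\,v$ defines a smooth transport of norm at most $1$. Starting from $x_0=1+\varepsilon$, Algorithm~\ref{alg} gives
\[
x_1=1+\tfrac{\varepsilon}{2},\qquad\Gamma_1=7,\qquad x_2=1+2\varepsilon,\qquad\Gamma_2=\tfrac43,\qquad x_3=1 .
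\]
With $M=1$ and $M_\Gamma=7$, the formula in \cite[Remark~4.1]{aeo} gives $M_1=36$. Hence $\hat r=\frac2{95}$, independently of $\varepsilon$. The choice $\varepsilon=\hat r/(1+L_2)$ meets the condition on the initial point, yet $W_2(\Sigma_2,\Sigma_*)=\frac43\hat r>\hat r$.

\end{document}
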